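\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\nul}{\perp_{\mathcal N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ri}{\operatorname{ri}}

\title{Quantile Graphs from the Chain Rule: Classifying Rank-Based Null Hypotheses for Positive Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To obtain a graph specific to one part of a distribution, structure learning can be run with a null hypothesis weaker than conditional independence, such as null quantile concordance (QuACC). We determine which rank-based nulls allow edge deletions to be combined, for continuous variables with positive joint densities. We impose three conditions on all such laws: conditional independence implies the null; the null obeys the chain rule of graphical models; and it depends on the response only through its conditional rank. We prove that, up to closure in total variation, every such null says that the covariate leaves the conditional quantiles unchanged at a fixed closed set of levels, possibly with affine links between the remaining bands of levels. Conversely, every null on this list satisfies the conditions. No functional form, continuity, symmetry or distinguished level is assumed. Among nulls satisfying the conditions, the weakest that implies null QuACC at level $\tau$ is conditional $\tau$-quantile independence. For finitely many levels, we also determine exactly which patterns of conditional quantile independence a positive density can have.
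\end{abstract}

\section{Introduction}

Many algorithms learn a graph by deletion. An edge is removed when a test accepts a null hypothesis for its endpoints given some conditioning set (Spirtes et al., 2000). When the null is conditional independence, separate deletions can be combined, because conditional independence obeys the semi-graphoid axioms (Dawid, 1979; Pearl, 1988). These axioms turn a list of test outcomes into a model.

Scientific interest often lies in one part of a distribution. Khan et al.\ (2024) point out that biomarkers may be coupled mainly near their extremes. Their QuACC statistic is the probability that two variables both fall beyond their conditional $\tau$-quantiles, and they obtain a graph for each $\tau$ by running the PC algorithm with the corresponding null. This raises a question that comes before estimation. Which hypotheses weaker than conditional independence can take its place in a graph?

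We answer this question for rank-based hypotheses and positive densities. Write $Q_Y(\tau|Z)$ for a conditional quantile, and consider the random function
\begin{equation}\label{eq:D}
D(\tau)=P\{Y\le Q_Y(\tau|Z)\mid X,Z\},\qquad 0\le\tau\le1 .
\end{equation}
Conditional independence means that $D$ is the identity. Take any null that is implied by conditional independence, obeys the chain rule, and depends on $Y$ only through its conditional rank. Theorem \ref{t:main} shows that its total variation closure is given by
\[
D(\tau)=\tau\quad(\tau\in\T),\qquad D\circ\phi=\phi\circ D\quad(\phi\in\Phi).
\]
Here $\T$ is a closed set of levels and $\Phi$ is a family of affine maps between the gaps of $\T$. Neither depends on the distribution or on the size of the conditioning set. The first equation says that $Q_Y(\tau|X,Z)=Q_Y(\tau|Z)$. So unless the null is dense, in which case no valid test has power above its level, it must hold some conditional quantile exactly fixed.

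The nulls without links are known. Quantile independence has a long history in econometrics, reviewed by Masten and Poirier (2018), and Zhu et al.\ (2018) test a version for intervals of levels. Belloni et al.\ (2016) define directed graphs by quantile independence at a set of levels, and Ali et al.\ (2016) and Guha et al.\ (2020) estimate related graphs. In these works the null is a modelling choice. Our contribution is the converse: apart from the linked variants, there is no other closed choice under the three conditions. This excludes QuACC, and also independence of the whole partial copula, on which Petersen and Hansen (2021) base a test of conditional independence.

The closest axiomatic results we know are those of Chambers (2009) and Fadina et al.\ (2023). They characterize quantiles among real-valued functionals of one distribution that commute with monotone maps. We begin with an arbitrary set of joint laws, so there is no functional to work with, and the linked nulls have no counterpart in those results. Graphoid axioms without symmetry have been checked for particular irrelevance relations, for example by Cozman and Walley (2005). Here the relation is the unknown. Our proof shows that it generates a group of increasing maps of $[0,1]$ that is also a convex set, and then finds the closures of the groups that arise.

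Section \ref{s:methods} states the classification and describes the patterns of quantile independence that can occur. Section \ref{s:ex} gives examples, and Section \ref{s:app} applies the results to QuACC graphs. Both theorems are proved in the Appendix.

\section{Methods}\label{s:methods}

\subsection{Null hypotheses for graph discovery}

All variables take values in $(0,1)$; real-valued variables can be brought there by a fixed logistic map. A random vector, or its law, is \emph{regular} if it has a Lebesgue density that is positive almost everywhere on the cube. Let $\cH$ be the set of distribution functions of regular scalar variables. For regular $(Y,Z)$, the conditional distribution function $F_{Y|Z}$ is a random element of $\cH$. The \emph{conditional rank} $U=F_{Y|Z}(Y)$ is uniform and independent of $Z$. The function in \eqref{eq:D} is
\[
D=F_{U|X,Z}=F_{Y|X,Z}\circ F_{Y|Z}^{-1}.
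\]

A \emph{null} $\N$ consists of one set $\N_k$ for each $k\ge0$. It is a set of regular laws of $(Y,X,Z)$, with $Y,X$ scalar and $Z$ of dimension $k$, and it is invariant under permuting the coordinates of $Z$. We write $Y\nul X\mid Z$ for membership and $\ci$ for ordinary conditional independence. The following conditions are imposed on all regular vectors.

\begin{enumerate}
\item[C1] If $Y\ci X\mid Z$, then $Y\nul X\mid Z$.
\item[C2] If $Y\nul X\mid Z$ and $Y\nul W\mid(X,Z)$, then $Y\nul W\mid Z$ and $Y\nul X\mid(W,Z)$.
\item[C3] $Y\nul X\mid Z$ if and only if $U\nul X\mid Z$, where $U=F_{Y|Z}(Y)$.
\end{enumerate}

Condition C1 says that the null is a relaxation of conditional independence. C2 is the chain rule: contraction, decomposition and weak union in their elementary form (Mat\'u\v s, 1992). To see why a graph needs it, let $Y$ be the last vertex of a complete directed acyclic graph on $(Z,X,W,Y)$. The premises license deleting $W\to Y$ and then $X\to Y$. The conclusions are d-separations in the resulting graph, and they also license the same deletions in the other order.

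C3 says that $Y$ may be rescaled by a map in $\cH$ that depends on $Z$. It holds for QuACC and for every hypothesis about the partial or conditional copula. It also holds for any null that is imposed separately in almost every stratum of $Z$ and is invariant under rescaling $Y$ by $\cH$.

Let $\overline\N$ be the closure of $\N$ in total variation among regular laws, taken for each $k$. Rejection probabilities are continuous in total variation. A test based on a finite i.i.d.\ sample therefore has the same size on $\N$ as on $\overline\N$. We call $\N$ \emph{dense} if $\overline\N$ contains all regular laws.

\subsection{Classification of rank-based nulls}

Let $\T\subset[0,1]$ be closed and contain $0$ and $1$. Its \emph{gaps} are the components of $[0,1]\setminus\T$. A \emph{level system} is a pair $\Lambda=(\T,\Phi)$, where $\Phi$ is a set of affine bijections between gaps, called \emph{links}, with two properties:
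\begin{itemize}
\item $\Phi$ is closed under inverses, and under composition where it is defined;
\item for each gap, the identity is a link and is the only link from that gap to itself.
\end{itemize}
Links may be increasing or decreasing. An element of $\cH$ that fixes $\T$ pointwise maps each gap onto itself, so we can define
\[
\cH_\Lambda=\{F\in\cH:\ F(\tau)=\tau\text{ for all }\tau\in\T,\ \ F\circ\phi=\phi\circ F\text{ for all }\phi\in\Phi\}.
\]
Let $\N_\Lambda$ be the null that $D\in\cH_\Lambda$ almost surely.

\begin{theorem}\label{t:main}
(a) Every $\N_\Lambda$ satisfies C1--C3 and is closed in total variation. Different level systems give different nulls.

(b) If a null $\N$ satisfies C1--C3, then $\overline\N=\N_\Lambda$ for exactly one level system $\Lambda$.
\end{theorem}

The case $\T=[0,1]$ is conditional independence, whose closedness is known (Lauritzen, 2024). The case $\T=\{0,1\}$ places no restriction on the law. Every other $\T$ contains an interior level, which gives the first consequence.

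\begin{corollary}
Suppose $\N$ satisfies C1--C3 and is not dense. Then there is a fixed $\tau\in(0,1)$ such that $Y\nul X\mid Z$ always implies $Q_Y(\tau|X,Z)=Q_Y(\tau|Z)$ almost surely.
\end{corollary}

We will need some explicit members of $\N_\Lambda$. Take a gap $J$ and a smooth function $K_0$ with compact support in $J$ and $|K_0'|\le1/2$. For each link $\phi$ with domain $J$ and slope $\phi'$, put $K(\phi(u))=\phi'K_0(u)$, and put $K=0$ elsewhere. This is well defined because there is at most one link from one gap to another. We call $K$ a \emph{bump} of $\Lambda$. It is Lipschitz with constant $1/2$, it vanishes on $\T$, and $K\circ\phi=\phi'K$ for every link. Hence $\id+tK\in\cH_\Lambda$ for $|t|\le1$. If $|b|\le1$ and $\int_0^1b=0$, the density
\begin{equation}\label{eq:bump}
f(y,x)=1+K'(y)\,b(x)
\end{equation}
has uniform marginals and $D=\id+b(X)K$. It therefore belongs to $\N_\Lambda$, with $Z$ empty.

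For a finite set $A\subset(0,1)$, \emph{$A$-quantile independence} is the null that $Q_Y(\tau|X,Z)=Q_Y(\tau|Z)$ almost surely for all $\tau\in A$. It is $\N_\Lambda$ for $\T=A\cup\{0,1\}$ with only identity links.

\begin{corollary}
Suppose $\N$ satisfies C1--C3. Suppose also that, for a finite $A\subset(0,1)$, membership in $\N$ is determined by the joint law of $X$, $Z$ and the indicators $I\{Y\le Q_Y(\tau|Z)\}$, $\tau\in A$. Then $\overline\N$ is $A'$-quantile independence for some $A'\subset A$.
\end{corollary}

\noindent\textbf{Proof:} Under $A$-quantile independence this joint law is the same as under conditional independence. By C1, $\N$ contains \eqref{eq:bump} for every smooth $K$ with $|K'|\le 1/2$ that is supported in a short interval of $(0,1)\setminus A$. These laws rule out interior levels outside $A$ and links between distinct gaps. \hfill$\square$

\subsection{Quantile graphical models}

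We next describe everything that can be inferred from statements of quantile independence at a fixed finite set of levels. Fix a finite nonempty $A\subset(0,1)$. For a regular vector $(X_1,\dots,X_p)$ and $S\subset\{1,\dots,p\}\setminus\{i\}$, let $q_{i,S}=(Q_{X_i}(\tau|X_S))_{\tau\in A}$.

\begin{theorem}\label{t:patterns}
(a) For every regular law and every $i$ and $S$, there is a unique $c_i(S)\subset S$ such that, for $B\subset S$,
\[
q_{i,B}=q_{i,S}\text{ almost surely}\iff c_i(S)\subset B .
\]

(b) A family of maps $c_1,\dots,c_p$ arises in this way from a regular law if and only if, for each $i$, there is a linear order on the subsets of $\{1,\dots,p\}\setminus\{i\}$ such that $c_i(S)$ is always the first subset of $S$ in that order.
\end{theorem}

Thus $X_i$ is $A$-quantile independent of $X_j$ given $X_S$ exactly when $j\notin c_i(S\cup\{j\})$. Backward elimination from $S$, with error-free tests, ends at $c_i(S)$ whatever the order of deletion.

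Part (b) reduces the validity of any implication among these statements to a finite check. It also shows that the patterns of different responses can be prescribed separately. In particular, every directed graph without loops is the quantile graph, in the sense of Belloni et al.\ (2016), of some regular law.

\section{Examples}\label{s:ex}

\paragraph{A linked null.} Take $\T=\{0,1/2,1\}$ and link the two gaps by $\phi(u)=1-u$. The null is $D(1-\tau)=1-D(\tau)$ for all $\tau$, so that $X$ affects the two halves of the conditional rank of $Y$ as mirror images. It holds in a regular model $Y=m(Z)+s(X,Z)\varepsilon$ with $\varepsilon$ symmetric and independent of $(X,Z)$. By Theorem \ref{t:main}(a), it lies strictly between conditional independence and median independence, and it is not quantile independence at any set of levels.

\paragraph{The role of the hypotheses.} Conditional mean independence satisfies C1 and C2, is closed, and fixes no quantile. So C3 cannot be omitted. The null that the conditional mutual information is finite satisfies C1--C3. It is dense but does not contain every regular law, so the closure in Theorem \ref{t:main}(b) cannot be omitted either.

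\paragraph{An impossible pattern.} For one response and three covariates, set $c(\{1,2\})=\{1\}$, $c(\{2,3\})=\{2\}$, $c(\{1,3\})=\{3\}$, and $c(S)=S$ otherwise. This pattern obeys the chain rule, since no two deletions can be made in succession. It would require $\{1\}$, $\{2\}$, $\{3\}$ to be ordered in a cycle, so Theorem \ref{t:patterns} excludes it. Cyclic restrictions of this kind were found for conditional independence by Studen\'y (1992).

\section{Application}\label{s:app}

Let $U$ and $V$ be the conditional ranks of $Y$ and $X$ given $Z$. The QuACC null at levels $\tau,\tau'\in(0,1)$ is
\begin{equation}\label{eq:quacc}
P(U\le\tau,\ V\le\tau')=\tau\tau' .
\end{equation}
The version with upper tails is equivalent. Khan et al.\ (2024) take $\tau'=\tau$ and suggest unequal levels as an extension. This null satisfies C1 and C3. It is closed, by Lemma \ref{l:cont} of the Appendix applied to each variable in turn.

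It violates C2. With $\tau'=\tau$, let $a(u)=I\{u\le\tau\}-\tau$. Let $b$ take the values $\pm1$ and integrate to zero on both $(0,\tau)$ and $(\tau,1)$. The density
\[
f(y,x,w)=\bigl[1+\tfrac12a(y)b(x)\bigr]\bigl[1+\tfrac14\{a(x)+b(x)\}a(w)\bigr]
\]
has uniform marginals, $E\,a(Y)a(X)=0$ and $Y\ci W\mid X$. Both edges at $Y$ thus have a QuACC separating set. Yet $E\,a(Y)a(W)=\tau^2(1-\tau)^2/8>0$, so the isolated vertex $Y$ is concordant with $W$ at the same level. Theorem \ref{t:main} identifies the possible repairs.

\medskip
\noindent\textbf{Corollary 1.3} \textit{Let $\N$ satisfy C1--C3.}
\begin{enumerate}
\item[(i)] \textit{$\N$ implies \eqref{eq:quacc} if and only if it implies $Q_Y(\tau|X,Z)=Q_Y(\tau|Z)$ almost surely.}
\item[(ii)] \textit{If \eqref{eq:quacc} implies $\N$, then $\N$ is dense.}
\item[(iii)] \textit{If $\N$ is symmetric in $Y$ and $X$, then it is conditional independence or it is dense.}
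\end{enumerate}

\noindent\textbf{Proof:} Write $\overline\N=\N_\Lambda$.

(i) If $D(\tau)=\tau$, the event $\{U\le\tau\}$ is independent of $(X,Z)$, which gives \eqref{eq:quacc}. Conversely, if $\N$ implies \eqref{eq:quacc}, so does $\N_\Lambda$. If $\tau\notin\T$, take \eqref{eq:bump} with $K(\tau)\ne0$ and $b(x)=2x-1$. The left side of \eqref{eq:quacc} is then $\tau\tau'-K(\tau)\tau'(1-\tau')$, a contradiction.

(ii) Let $g$ be bounded by $1$, integrate to zero, and not vanish almost everywhere. The density $1+(2y-1)g(x)$ has $D(u)=u-u(1-u)g(X)$. It can belong to $\N_\Lambda$ only if $\T=\{0,1\}$. It satisfies \eqref{eq:quacc} when $\int_0^{\tau'}g=0$.

(iii) The closure of $\N$ is symmetric. If $\T=[0,1]$, then C1 shows that $\N$ is conditional independence. Otherwise take a nonzero bump in \eqref{eq:bump} with $b(x)=2x-1$, and exchange the two variables. This gives a density of the form used in (ii), so $\T=\{0,1\}$. \hfill$\square$

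\medskip
Conditional $\tau$-quantile independence is therefore the unique weakest strengthening of null QuACC that satisfies C1--C3. Independence of the whole partial copula, $U\ci V$, is not enough. That null is symmetric, closed and not dense, and it holds for the conditionally dependent density $1+(2y-1)(2x-1)(2z-1)$. By (iii) it violates C2.

These statements concern the meaning of a quantile-specific graph over all regular laws. They do not affect the use of QuACC as a test of conditional independence, or within a family such as the Gaussian where the two nulls coincide.

\section{Conclusion}

For positive densities, a rank-based relaxation of conditional independence that obeys the chain rule is determined, up to closure, by a set of quantile levels and a family of links. If it is neither dense nor conditional independence itself, it must treat its two variables differently. At finitely many levels, the possible patterns of quantile independence are described by one ordering of covariate sets for each response.

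These are population results. Testing with continuous conditioning variables still requires further assumptions (Shah and Peters, 2020). We have not treated variables with atoms, or nulls that are required to obey C2 only on a smaller family of laws.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ali, A., Kolter, J. Z. and Tibshirani, R. J. (2016). The multiple quantile graphical model. arXiv:1607.00515.

Belloni, A., Chen, M. and Chernozhukov, V. (2016). Quantile graphical models: prediction and conditional independence with applications to systemic risk. arXiv:1607.00286.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24.

Chambers, C. P. (2009). An axiomatization of quantiles on the domain of distribution functions. \emph{Math. Finance} 19.

Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. \emph{IEEE Trans. Syst. Man Cybern.} 7.

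Cozman, F. G. and Walley, P. (2005). Graphoid properties of epistemic irrelevance and independence. \emph{Ann. Math. Artif. Intell.} 45.

Dawid, A. P. (1979). Conditional independence in statistical theory. \emph{J. R. Stat. Soc. B} 41.

Fadina, T., Liu, P. and Wang, R. (2023). One axiom to rule them all: a minimalist axiomatization of quantiles. \emph{SIAM J. Financial Math.} 14.

Guha, N., Baladandayuthapani, V. and Mallick, B. K. (2020). Quantile graphical models: Bayesian approaches. \emph{J. Mach. Learn. Res.} 21.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. \emph{Proc. IEEE Globecom}.

Khan, Z., Malinsky, D., Picard, M., Cohen, A. A., Columbia SOH Group and Wei, Y. (2024). Quantile graph discovery through QuACC: quantile association via conditional concordance. arXiv:2411.17033.

Lauritzen, S. (2024). Total variation convergence preserves conditional independence. arXiv:2401.06177.

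Masten, M. A. and Poirier, A. (2018). Interpreting quantile independence. arXiv:1804.10957.

Mat\'u\v s, F. (1992). On equivalence of Markov properties over undirected graphs. \emph{J. Appl. Probab.} 29.

Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. \emph{J. Mach. Learn. Res.} 22.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Solecki, S. (1999). Polish group topologies. In \emph{Sets and Proofs}. Cambridge University Press.

Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.

Studen\'y, M. (1992). Conditional independence relations have no finite complete characterization. \emph{Trans. 11th Prague Conference}, vol. B.

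Zhu, L., Zhang, Y. and Xu, K. (2018). Measuring and testing for interval quantile dependence. \emph{Ann. Statist.} 46, 2683--2710.

\endgroup

\appendix
\section*{Appendix: Technical Proofs}

Give $\cH$ the separable metric $d(F,G)=\int_0^1|F'-G'|$. Closures of subsets of $\cH$ are taken within $\cH$. Convergence of laws always means convergence in total variation. The group-theoretic part of the first lemma is known (Solecki, 1999); we include the short proof.

\begin{lemma}\label{l:cont}
The set $\cH$ is closed under mixtures and is a topological group under composition. If regular laws $P_n$ of $(Y,X,Z)$ converge to a regular law $P$, where $X$ may be a vector, then $d(D_n,D)\to0$ in $P$-probability and the laws of $(U,X,Z)$ converge.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:cont}}
A mixture of almost everywhere positive densities is almost everywhere positive, by Fubini's theorem. An element of $\cH$ preserves Lebesgue null sets in both directions, so inverses and compositions stay in $\cH$. Substitution gives $d(F_1\circ G,F_2\circ G)=d(F_1,F_2)$.

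Let $G_n\to G$, and choose a continuous $g$ on $[0,1]$ with $\|F'-g\|_1<\epsilon$. Then
\[
d(F\circ G_n,F\circ G)\le2\epsilon+\|g(G_n)G_n'-g(G)G'\|_1 ,
\]
and the last term tends to zero. Hence $F\circ G_n\to F\circ G$. Continuity of the group operations now follows from
\[
d(F_n\circ G_n,F\circ G)\le d(F_n,F)+d(F\circ G_n,F\circ G),\qquad d(G_n^{-1},G^{-1})=d(\id,G^{-1}\circ G_n).
\]

By the triangle inequality, regular laws of $(Y,W)$ converge to a regular limit if and only if the laws of $W$ converge and $F_{Y|W}$ converges in probability under the limit. Apply this with $W=Z$ and $W=(X,Z)$, and use $D=F_{Y|X,Z}\circ F_{Y|Z}^{-1}=F_{U|X,Z}$. \hfill$\square$

\medskip
In Lemmas \ref{l:ops}--\ref{l:group}, $\N$ satisfies C1--C3. For a vector $X=(X_1,\dots,X_m)$, let $Y\nul X\mid Z$ mean that $Y\nul X_j\mid(X_1,\dots,X_{j-1},Z)$ for all $j$. By C2, adjacent coordinates can be exchanged, so the order does not matter. Consequently, for vectors $X$ and $W$,
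\begin{equation}\label{eq:chain}
Y\nul(X,W)\mid Z\iff Y\nul X\mid Z\ \text{ and }\ Y\nul W\mid(X,Z).
\end{equation}
Condition C1 extends to vectors. If $G_z\in\cH$ depends measurably on $z$, then $Y$ and $G_Z(Y)$ have the same conditional rank given any vector containing $Z$. So by C3 we may replace $Y$ by $G_Z(Y)$ in any statement conditional on $Z$. Since $U=F_{Y|Z}(Y)$ is independent of $Z$, C1 and \eqref{eq:chain} give
\begin{equation}\label{eq:red}
Y\nul X\mid Z\iff U\nul X\mid Z\iff U\nul(X,Z).
\end{equation}

Call a regular pair $(Y,X)$, with $X$ a vector, \emph{admissible} if its law is a limit of regular laws satisfying $Y\nul X$. Regular limits of admissible pairs are admissible. Part (i) below says that admissibility survives garbling in the sense of Blackwell (1953).

\begin{lemma}\label{l:ops}
Let $(Y,X)$ be admissible.
\begin{enumerate}
\item[(i)] If $Y\ci W\mid X$ and $(Y,W)$ is regular, then $(Y,W)$ is admissible.
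\item[(ii)] The pair $(G(Y),X)$ is admissible for every $G\in\cH$.
\item[(iii)] If $Y\ci W\mid X$ and $(Y,X,W)$ is regular, then $(F_{Y|W}(Y),(X,W))$ is admissible.
\item[(iv)] Let $(U,W)$ be another admissible pair, with $U$ uniform. Take $X$ and $W$ independent with their given marginals, and let $Y^*$ have conditional distribution function $F_{U|W}\circ F_{Y|X}$. Then $(Y^*,(X,W))$ is admissible.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{l:ops}}
Suppose first that $Y\nul X$, that $Y\ci W\mid X$, and that $(Y,X,W)$ is regular. Then C1 and \eqref{eq:chain} give $Y\nul(X,W)$, hence $Y\nul W$ and $Y\nul X\mid W$. By \eqref{eq:red}, $F_{Y|W}(Y)\nul(X,W)$. If $(Y,X)$ is only admissible, apply the same kernel for $W$ given $X$ to the approximating laws and use Lemma \ref{l:cont}. This proves (iii), and (i) when $(Y,X,W)$ is regular.

For (i) in general, add independent $N(0,\epsilon^2)$ noise modulo $1$ to each coordinate of $W$, and call the result $W_\epsilon$. Then $(Y,X,W_\epsilon)$ is regular, so $(Y,W_\epsilon)$ is admissible. Its density tends to that of $(Y,W)$ in $L^1$ as $\epsilon\to0$.

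For (ii), apply $G$ to the approximating laws.

For (iv), suppose first that $Y\nul X$ and $U\nul W$. Since $E F_{U|W}=\id$, we have $F_{Y^*|X}=F_{Y|X}$, so $Y^*\nul X$. Put $U^*=F_{Y^*|X}(Y^*)$. The pair $(U^*,W)$ has the law of $(U,W)$ and is independent of $X$. Thus $U^*\nul(W,X)$ by C1 and \eqref{eq:chain}. Now \eqref{eq:red} gives $Y^*\nul W\mid X$, and \eqref{eq:chain} gives $Y^*\nul(X,W)$. In general, replace each approximation of $U$ by its marginal rank, carry out this construction, and pass to the limit by Lemma \ref{l:cont}. \hfill$\square$

\medskip
Call a finitely supported probability $\pi$ on $\cH$ \emph{admissible} if it is the law of $F_{Y|X}$ for some admissible pair. We record four facts.
\begin{itemize}
\item Every regular pair $(Y',X')$ for which $F_{Y'|X'}$ has such a law $\pi$ is admissible. Indeed, draw $X'$ from its law conditional on $F_{Y'|X'}$ taking the observed value of $F_{Y|X}$, and use Lemma \ref{l:ops}(i).
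\item If $(Y,X)$ is admissible and a finite-valued \emph{label} $M$ is drawn from $X$ and independent randomness, then the law of $F_{Y|M}$ is admissible. To apply Lemma \ref{l:ops}(i), divide $(0,1)$ into one interval for each possible value of $M$, and code $M$ by a uniform point of its interval.
\item Admissibility passes to limits of the weights on a fixed finite set. To see this, take $X$ uniform and $F_{Y|X}$ constant on consecutive intervals.
\item If $\pi$ is admissible and $G\in\cH$, then the image $\pi\circ G$ of $\pi$ under $F\mapsto F\circ G$ is admissible, by Lemma \ref{l:ops}(ii).
\end{itemize}

\begin{lemma}\label{l:mix}
Let $\pi$ be admissible with support $S$.
\begin{enumerate}
\item[(a)] If $\pi(\{F\})\ge r>0$ and $\pi'$ is admissible with mean $F$, then $\pi-r\delta_F+r\pi'$ is admissible.
\item[(b)] Every finitely supported probability on the convex hull of $S$ is admissible.
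\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{l:mix}}
(a) Realize $\pi$ by $(Y,X)$ and $\pi'\circ F^{-1}$ by $(U,W)$. Then $U$ is uniform, and Lemma \ref{l:ops}(iv) applies. Choose an event of probability $r$, determined by $X$, on which $F_{Y|X}=F$. Let a label record whether this event occurs, together with $F_{U|W}$ if it does and $F_{Y|X}$ if it does not. Given the label, the distribution function of $Y^*$ is $F_{U|W}\circ F$ in the first case and $F_{Y|X}$ in the second. Its law is the one required.

(b) Write $\pi=\sum_ip_i\delta_{F_i}$ with all $p_i>0$. First let $\pi'=\sum_iq_i\delta_{F_i}$ with all $q_i>0$, and let $\bar F$ be its mean. Fix $0<\epsilon<\min_ip_i/q_i$. When $F_{Y|X}=F_i$, draw $W$ uniformly from $(0,1/2)$ with probability $\epsilon q_i/p_i$, and uniformly from $(1/2,1)$ otherwise. Then $P(W<1/2)=\epsilon$, and on this event $F_{Y|W}=\bar F$.

Apply Lemma \ref{l:ops}(iii), and use the label that equals $i$ if $W<1/2$ and is blank otherwise. This shows that
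\[
\mu_1=(1-\epsilon)\delta_{\id}+\epsilon\,\pi'\circ\bar F^{-1}
\]
is admissible. Its mean is $\id$. By (a), we may repeatedly substitute $\mu_1$ for $\delta_{\id}$ in the first term, so
\[
\mu_n=(1-\epsilon)^n\delta_{\id}+\{1-(1-\epsilon)^n\}\,\pi'\circ\bar F^{-1}
\]
is admissible. Let $n\to\infty$ and compose with $\bar F$ to see that $\pi'$ is admissible. Taking limits of the weights, every probability on $S$ is admissible.

Finally, consider $\sum_jr_j\delta_{G_j}$, where $G_j=\sum_i\lambda_{ji}F_i$ are convex combinations. Give $F_i$ the weight $\sum_jr_j\lambda_{ji}$, and draw a label $j$ so that $(j,i)$ has probability $r_j\lambda_{ji}$. Label $j$ has probability $r_j$, and the distribution function given that label is $G_j$. \hfill$\square$

\begin{lemma}\label{l:group}
There is a convex subgroup $\G\subset\cH$ with the following properties.
\begin{enumerate}
\item[(a)] For every $K$ in the linear span $L$ of $\G-\id$, we have $\id+tK\in\G$ for all sufficiently small $|t|$.
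\item[(b)] A regular pair $(U,X)$ with $U$ uniform is admissible if and only if $F_{U|X}\in\overline\G$ almost surely.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{l:group}}
Call a finite set $S\subset\cH$ admissible if it is the support of an admissible probability. Let $\ri S$ be the set of mixtures of $S$ with all weights positive. We claim that if $S,S'$ are admissible and $G\in\ri S\cap\ri S'$, then
\begin{equation}\label{eq:glue}
S\cup S'\text{ is admissible},\qquad \ri S\cup\ri S'\subset\ri(S\cup S').
\end{equation}
By Lemma \ref{l:mix}(b), $S\cup\{G\}$ is admissible, and so is a probability with support $S'$ and mean $G$. Use Lemma \ref{l:mix}(a) to replace part of the atom at $G$ by this probability. Thus $S\cup S'\cup\{G\}$ is admissible, and hence so is $S\cup S'$. For the inclusion, write $F\in\ri S$ as $\epsilon G+(1-\epsilon)\tilde F$ with $\epsilon$ small and $\tilde F\in\ri S$, and expand $G$ over $S'$. The argument for $\ri S'$ is the same.

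Write $F\sim G$ if both lie in $\ri S$ for some admissible $S$. This relation is symmetric, reflexive by C1, and transitive by \eqref{eq:glue}. It is invariant under composition on the right. Let $\G$ be the class of $\id$. For $F,G\in\G$ we have $F\circ G\sim G\sim\id$ and $\id=F\circ F^{-1}\sim F^{-1}$. So $\G$ is a group.

By \eqref{eq:glue}, any finitely many elements of $\G$ lie, together with $\id$, in $\ri S$ for a single admissible $S$, and then $\ri S\subset\G$. This proves convexity. It proves (a), because small changes of positive weights leave them positive. With Lemma \ref{l:mix}(b), it also shows that every finitely supported probability on $\G$ is admissible.

For (b), let $(U,X)$ be admissible and let $M_n$ label the dyadic cube of side $2^{-n}$ containing $X$. The law of $F_{U|M_n}$ is admissible with mean $\id$. Its support $S$ satisfies $\id\in\ri S$, so $S\subset\overline{\ri S}\subset\overline\G$. Averages of the joint density over these cubes converge in $L^1$, so $E\,d(F_{U|M_n},F_{U|X})\to0$. Hence $F_{U|X}\in\overline\G$ almost surely.

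Conversely, suppose $F_{U|X}\in\overline\G$ almost surely. By separability, it can be approximated in mean distance by functions of $X$ with finitely many values, all in $\G$. Each approximation defines an admissible pair, and these pairs converge to $(U,X)$. \hfill$\square$

\begin{lemma}\label{l:structure}
Let $\G$ be a convex subgroup of $\cH$ with property (a) of Lemma \ref{l:group}. Then $\overline\G=\cH_\Lambda$ for some level system $\Lambda$.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:structure}}
For any points $u_1,\dots,u_n$,
\begin{equation}\label{eq:open}
\{(G(u_i)-u_i)_{i\le n}:G\in\G\}\ \text{ is a neighbourhood of $0$ in }\ \{(K(u_i))_{i\le n}:K\in L\},
\end{equation}
because it is a convex absorbing subset of this finite-dimensional space. Also, for $G\in\G$, the map $K\mapsto K\circ G$ is a bijection of $L$, because $(F-\id)\circ G=(F\circ G-\id)-(G-\id)$ and $G^{-1}\in\G$.

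\emph{Step 1: the levels.} Let $\T$ be the set of common fixed points of $\G$, which is the set of common zeros of $L$. It is closed and contains $0$ and $1$. The group preserves each gap. By \eqref{eq:open} with $n=1$, all orbits in a gap are open. Since a gap is connected, it is a single orbit.

\emph{Step 2: the links.} Let $\Phi$ consist of all affine bijections between gaps that commute with every element of $\G$. It contains the identities and is closed under inverses and composition. It cannot contain the reflection of a gap, since the midpoint would then be fixed by $\G$. So $\Lambda=(\T,\Phi)$ is a level system and $\G\subset\cH_\Lambda$.

Suppose $u,v\notin\T$ and $K(v)=\lambda K(u)$ for all $K\in L$. Then $\lambda\ne0$. The affine map $\phi(x)=v+\lambda(x-u)$ satisfies $\phi(G(u))=G(v)$ for all $G\in\G$. By Step 1, it maps the gap of $u$ onto the gap of $v$. For $F,G\in\G$,
\[
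F(\phi(G(u)))=F(G(v))=\phi(F(G(u))).
\]
Thus $\phi$ is a link taking $u$ to $v$.

\emph{Step 3: there are no other linear relations.} Choose one gap from each class of linked gaps, and let $R$ be their union. We claim that evaluations at distinct points of $R$ are linearly independent on $L$.

Otherwise take a minimal dependent set $u_1,\dots,u_n$. Steps 1 and 2 give $n\ge3$. By minimality, the space on the right of \eqref{eq:open} is a hyperplane $E=\{t:\sum_ia_it_i=0\}$ with every $a_i\ne0$. Fix $G\in\G$ and put $v_i=G(u_i)$. Since $L\circ G=L$, the corresponding space for $v_1,\dots,v_n$ is again $E$. For $K\in L$ and $F\in\G$ we have $K\circ F\in L$, so $\sum_ia_iK(F(v_i))=0$. By \eqref{eq:open},
\[
\sum_ia_iK(v_i+t_i)=0\qquad\text{for all sufficiently small }t\in E .
\]
Take $t=((s+s')/a_1,\,-s/a_2,\,-s'/a_3,\,0,\dots,0)$ and put $g(s)=K(v_1+s/a_1)$. Then $g(s+s')$ is the sum of a function of $s$ and a function of $s'$. Therefore $g(s+s')+g(0)=g(s)+g(s')$ for small $s,s'$. As $g$ is continuous, $K$ is affine near $v_1$.

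By Step 1, $v_1$ can be any point in the gap of $u_1$. So $K$ is affine on that gap. It vanishes at both endpoints, so $K(u_1)=0$. This holds for every $K\in L$, which contradicts $u_1\notin\T$.

\emph{Step 4: uniform approximation.} Fix $u_1<\dots<u_n$ in $R$. Consider the tuples $v_1<\dots<v_n$ with each $v_i$ in the gap of $u_i$. They form a convex open set on which $\G$ acts. By Step 3 and \eqref{eq:open}, all orbits are open, so there is only one.

Now let $F\in\cH_\Lambda$. We have shown that on any finite subset of $R$, some element of $\G$ agrees with $F$. The same holds on any finite subset of $[0,1]$, since both maps fix $\T$ and commute with the links. Choose $G_n\in\G$ agreeing with $F$ on the multiples of $1/n$. By monotonicity, $G_n\to F$ uniformly.

\emph{Step 5: approximation in $d$.} Fix $\eta>0$. Choose a compact $C\subset[0,1]\setminus\T$ such that $F'$ has integral less than $\eta$ outside $\T\cup C$. Finitely many elements of $L$ have no common zero on $C$. By Fubini's theorem, some linear combination $K$ of them is nonzero almost everywhere on $C$. Thus $N=\{x\notin\T:K(x)=0\}$ satisfies $\int_NF'<\eta$.

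For $\delta>0$ so small that $\id+tK\in\G$ on $0\le t\le\delta$, define
\[
A_\delta H=\frac1\delta\int_0^\delta H\circ(\id+tK)\,dt\in\cH,\qquad H\in\cH .
\]
The integrand is $d$-continuous in $t$ by Lemma \ref{l:cont}. So $A_\delta F\to F$ as $\delta\to0$. Also $A_\delta G_n\in\overline\G$, since its Riemann sums belong to $\G$.

Where $K(x)\ne0$, we have $A_\delta H(x)=\{\delta K(x)\}^{-1}\int_x^{x+\delta K(x)}H(s)\,ds$. At almost every such point,
\[
(A_\delta H)'(x)=\frac{\{1+\delta K'(x)\}H(x+\delta K(x))-H(x)-\delta K'(x)A_\delta H(x)}{\delta K(x)} .
\]
No derivative of $H$ appears, so uniform convergence gives $(A_\delta G_n)'\to(A_\delta F)'$ there. On $\T$, both $A_\delta G_n$ and $A_\delta F$ equal the identity, so both derivatives are $1$ almost everywhere on $\T$. Since the derivatives are probability densities, dominated convergence yields
\[
\limsup_n d(A_\delta G_n,A_\delta F)=2\limsup_n\int\{(A_\delta F)'-(A_\delta G_n)'\}_+\le2\int_N(A_\delta F)' .
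\]
Letting $\delta\to0$ shows that $F$ is within $2\eta$ of $\overline\G$. As $\eta$ is arbitrary, $\cH_\Lambda\subset\overline\G$. The reverse inclusion holds because $\cH_\Lambda$ is closed. \hfill$\square$

\paragraph{Proof of Theorem \ref{t:main}}
(a) The set $\cH_\Lambda$ is a closed subgroup of $\cH$. It is closed under mixtures, because its defining equations are affine in the values of $F$. Conditional independence gives $D=\id$, which proves C1. Replacing $Y$ by $U$ leaves $D$ unchanged, which proves C3. Lemma \ref{l:cont} shows that $\N_\Lambda$ is closed.

For C2, the premises say that $F_{Y|X,Z}\circ F_{Y|Z}^{-1}$ and $F_{Y|X,W,Z}\circ F_{Y|X,Z}^{-1}$ belong to $\cH_\Lambda$ almost surely. So does their composition $H_1=F_{Y|X,W,Z}\circ F_{Y|Z}^{-1}$. Hence so do
\[
H_2=E(H_1\mid W,Z)=F_{Y|W,Z}\circ F_{Y|Z}^{-1}\quad\text{and}\quad H_1\circ H_2^{-1}=F_{Y|X,W,Z}\circ F_{Y|W,Z}^{-1}.
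\]
These are the two conclusions.

To recover $\Lambda$ from $\N_\Lambda$, use the laws \eqref{eq:bump}. They show that $\T$ is exactly the set of levels fixed almost surely by $D$ under every law in $\N_\Lambda$. Let $\psi:J\to J'$ be an affine bijection between gaps that commutes with all these $D$. Then $K\circ\psi=\psi'K$ on $J$ for every bump $K$. Taking $K_0$ nonzero at $u\in J$ and supported in a shrinking neighbourhood of $u$ shows that there is a link $\phi:J\to J'$ and that $\psi(u)=\phi(u)$. So $\Phi$ is determined as well.

(b) Take $\G$ from Lemma \ref{l:group} and $\Lambda$ from Lemma \ref{l:structure}. If $Y\nul X\mid Z$, then $(U,(X,Z))$ is admissible by \eqref{eq:red}. Hence $D=F_{U|X,Z}\in\overline\G=\cH_\Lambda$ almost surely. Since $\N_\Lambda$ is closed, $\overline\N\subset\N_\Lambda$.

Conversely, let the law of $(Y,X,Z)$ belong to $\N_\Lambda$. By Lemma \ref{l:group}(b), the law of $(U,X,Z)$ is a limit of regular laws of $(U_n,X_n,Z_n)$ with $U_n\nul(X_n,Z_n)$. By \eqref{eq:chain}, $U_n\nul X_n\mid Z_n$. Put $Y_n=Q_Y(U_n|Z_n)$, using the quantile function of the given law. Then $Y_n\nul X_n\mid Z_n$ by C3. The same measurable map has been applied for every $n$, so the laws of $(Y_n,X_n,Z_n)$ converge to that of $(Y,X,Z)$. Thus $\N_\Lambda\subset\overline\N$. Uniqueness follows from (a). \hfill$\square$

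\paragraph{Proof of Theorem \ref{t:patterns}}
(a) Let $B\subset S$. If $q_{i,S}$ is almost surely a function of $X_B$, then the tower property and uniqueness of conditional quantiles give $q_{i,B}=q_{i,S}$. The converse is immediate. A regular law has the same null sets as Lebesgue measure. Under Lebesgue measure, taking conditional expectations given $X_B$ and then given $X_{B'}$ is the same as conditioning on $X_{B\cap B'}$. So the sets $B$ in question are closed under intersection. They are also closed under taking supersets within $S$, and $c_i(S)$ is the smallest of them.

(b) \emph{Necessity.} Let $\ell_\tau(u)=u(\tau-I\{u<0\})$, and define
\[
r_i(S)=\sum_{\tau\in A}E\,\ell_\tau\{X_i-Q_{X_i}(\tau|X_S)\}.
\]
Each conditional quantile is the unique minimizer of the conditional expected loss. Thus, for $B\subset S$, we have $r_i(B)\ge r_i(S)$, with equality exactly when $c_i(S)\subset B$. Order the sets by increasing $r_i$, break ties by increasing size, and break the remaining ties arbitrarily. The first subset of $S$ is then $c_i(S)$.

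\emph{Sufficiency.} The construction uses parity secret sharing (Ito et al., 1987). A related result for strict orderings of the Bayes risks of one response is due to Cover and Van Campenhout (1977). Here we must produce exact ties, for all responses at once, with a positive density.

Fix $i$, and let $B_1,\dots,B_m$ be the sets that precede $\emptyset$ in its order, listed in that order. If $m=0$, let $\tilde X_i$ be uniform. Otherwise let $\chi_1,\dots,\chi_m$ be a Markov chain on $\{-1,1\}$ that starts uniformly and keeps its sign with probability $2/3$. Given the chain, draw the following independently:
\begin{itemize}
\item a variable $\tilde X_i$ with density $1+\chi_1(x-1/2)$ on $(0,1)$;
\item for each $k$, signs $(\sigma_{kj})_{j\in B_k}$ that are uniform subject to $\prod_{j\in B_k}\sigma_{kj}=\chi_k$.
\end{itemize}
Give the sign $\sigma_{kj}$ to vertex $j$. A proper subset of the $k$th group of signs is uniform whatever the chain is. So the signs held by $S$ carry the same information about $\tilde X_i$ as $\{\chi_k:B_k\subset S\}$. By the Markov property, the conditional density of $\tilde X_i$ given these signs is
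\[
1+3^{1-k}\chi_k(x-1/2),\qquad k=\min\{l:B_l\subset S\},
\]
and it is uniform if there is no such $l$. When $k$ exists, each conditional quantile at a level in $A$ takes different values for $\chi_k=1$ and $\chi_k=-1$. Over all $S$ and all values of the signs, these conditional quantiles take only finitely many values.

Carry out this construction independently for every $i$. Vertex $j$ now holds $\tilde X_j$ and a vector $s_j$ of signs from the constructions with $i\ne j$. Cut $(0,1)$ into cells at all the conditional quantile values just found for $\tilde X_j$. Divide each cell into equal subintervals, one for each value of $s_j$. Using fresh randomness, draw $X_j$ uniformly from the subinterval indexed by $s_j$ in the cell containing $\tilde X_j$. Every combination of cells and signs has positive probability, so $(X_1,\dots,X_p)$ is regular.

Let $i\notin S$. Observing $X_S$ amounts to observing the signs that $S$ holds from construction $i$, together with variables independent of that construction. Moreover, $X_i$ and $\tilde X_i$ lie in the same cell, so their conditional distribution functions agree at every cut point. Therefore $q_{i,S}$ is the vector of conditional quantiles computed above. It is constant if no $B_l$ is contained in $S$. Otherwise it is a nonconstant function of $\prod_{j\in B_k}\sigma_{kj}$, and so it depends on exactly the variables in $B_k$. In both cases $c_i(S)$ is the first subset of $S$. \hfill$\square$

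\end{document}
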